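# On necessarily efficient paths in interval multiobjective linear programming: a quasi-polynomial algorithm and conditional lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the shortest path linear program on an acyclic digraph with $n$ arcs and $s$ interval objectives. The question is whether some feasible solution is necessarily efficient, that is, efficient whichever costs are drawn from the intervals. We decide this in time $n^{O(s\log n)}$ times a polynomial in the input length. In the other direction, we reduce satisfiability of a Boolean formula with $k$ variables and length $L$ to a planar instance with two objectives and $2^{O(\sqrt k)}L^{O(1)}$ arcs.

Assume the Satisfiability Hypothesis: for no $\varepsilon>0$ can 3-SAT be solved in time $2^{O(k^{1-\varepsilon})}$. Then, for every fixed $s\ge2$, the problem lies in NP but is neither polynomially solvable nor NP-hard, and the exponent $\log n$ cannot be lowered to $(\log n)^{1-\varepsilon}$. Under the same hypothesis, the same holds for minimizing the mean plus the standard deviation of a path, and for minimizing the product of two path lengths. If $s$ is part of the input, the existence problem is strongly NP-complete.

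**Keywords:** *Multiobjective linear programming, interval matrix, necessarily efficient solution, parametric shortest path, NP-intermediate problem.*

## 1 Introduction

Costs in an optimization model are often known only up to lower and upper bounds. When there are several criteria, the safest decision is one that stays efficient for all costs within these bounds. Such a solution is called necessarily efficient. It need not exist, so the first practical task is to find one or to learn that there is none.

Necessary efficiency in multiobjective linear programming (MOLP) goes back to Bitran [2]; see also Inuiguchi & Sakawa [12] and the survey by Oliveira & Antunes [18]. Hladík [10, 11] proved that testing a given point is co-NP-complete. He deduced that the existence problem is NP-hard and asked for its complexity on bounded polyhedra. His instances are cones with a single vertex, so all their difficulty comes from the test. They do not show how hard it is to *search* for a necessarily efficient solution.

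We study this search on the polytope of the shortest path problem, where testing a vertex takes one linear program. The results are as follows, with SH denoting the Satisfiability Hypothesis.

| Number of objectives | Existence of a necessarily efficient solution |
|---|---|
| $s=1$ | polynomial (known, cf. [13]) |
| fixed $s\ge2$ | time $n^{O(\log n)}$; under SH neither polynomial nor NP-hard |
| $s$ in the input | strongly NP-complete; time $n^{O(s\log n)}$ |

The lower bounds hold for planar networks in which every interval has radius one. Thus, under SH, one of the simplest interval MOLP problems is NP-intermediate. Moreover, the plain method of listing efficient vertices of one realization and testing each of them is close to optimal.

Our tools come from parametric shortest paths. Gusfield [9] showed that two real objectives give at most $n^{O(\log n)}$ extreme nondominated points; more objectives are treated in [1, 7]. Carstensen [3] found networks with $n^{\Omega(\log n)}$ such points. Mulmuley & Shah [15] simplified her construction, and Gajjar & Radhakrishnan [7] made it planar. These results limit algorithms that list all the points, but they do not bound the complexity of a decision problem. Disser & Skutella [5] used long parametric sweeps to encode NP-hard problems in minimum cost flows. For paths, Gusfield's bound rules out an exponentially long sweep.

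We borrow from [3, 15] a threefold recursion and the device of storing a sum of digits as a position within a layer. Two things are new. First, our $n^{\Omega(\log n)}$ points lie *exactly* on a parabola, and all other paths lie above it. Second, copies of this network can be combined to evaluate an arbitrary Boolean formula on $\Omega(\log^2 n)$ bits encoded in the weights of the objectives.

The parabola also gives lower bounds for two problems with real data. Nikolova et al. [17] gave an $n^{O(\log n)}$ algorithm for risk-averse routing with independent Gaussian arc lengths and left polynomial solvability open. This problem and the minimum product path problem admit approximation schemes [8, 16]. We show that under SH neither has a polynomial exact algorithm. We know of no earlier such bound.

Section 3 gives the algorithm, Section 4 the network, and Section 5 the complexity results. We write $e$ for a vector of ones, $|x|$ for the entrywise absolute value and $\|x\|$ for the Euclidean norm. Logarithms are binary.

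## 2 Preliminaries

A *network* is an acyclic digraph without parallel arcs that has two terminals, an origin and a destination. A *path* always leads from the origin to the destination. Nodes and arcs lying on no path are deleted. We call a network *planar* if it has a drawing without crossings in which both terminals lie on the outer face. Subnetworks and series and parallel compositions of planar networks are planar.

For a network with $n\ge 2$ arcs, let $\mathcal M\subseteq[0,1]^n$ be the polytope of nonnegative unit flows from the origin to the destination. Its vertices are the incidence vectors of the paths, and we identify paths with these vectors. Given rational matrices $C^c,C^\Delta\in\mathbb R^{s\times n}$ with $C^\Delta\ge0$, we consider the family

$$\min_{x\in\mathcal M}\ Cx,\qquad C\in\boldsymbol C:=[C^c-C^\Delta,\ C^c+C^\Delta].\tag{1}$$

A point $x^*\in\mathcal M$ is *efficient* for $C$ if no $x\in\mathcal M$ satisfies $Cx\le Cx^*$ and $Cx\ne Cx^*$. Equivalently, $x^*$ minimizes $\lambda^TCx$ over $\mathcal M$ for some $\lambda>0$. Efficiency can be checked by one linear program [6]. The point is *necessarily efficient* if it is efficient for every $C\in\boldsymbol C$. As usual in MOLP, a path competes here with all points of $\mathcal M$, including fractional flows.

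The *existence problem* asks whether (1) has a necessarily efficient point. Our conditional results use the hypothesis of Stearns & Hunt [22], in the following equivalent form [14, Theorem 2.4].

**Satisfiability Hypothesis (SH).** *For no $\varepsilon\in(0,1)$ can 3-SAT with $k$ variables be decided deterministically in time $2^{O(k^{1-\varepsilon})}$ times a polynomial in the input length.*

We do not use the stronger Exponential Time Hypothesis, whose refutation was announced in [19]. The running time reported there is compatible with SH; see [14].

The next observation lets us work with negative costs and remove them at the end.

**Lemma 1.** *Let the arcs have integer weights of absolute value at most an integer $A$, and let $T\ge n(A+1)$ be an integer. Then the weights can be replaced by positive integers so that the weight of every path grows by exactly $T$.*

*Proof.* Number the nodes $0,1,2,\dots$ in topological order. The destination gets a number at most $n$. Add $(A+1)(v-u)$ to each arc $(u,v)$. Every path gains the same amount, which is at most $T$. Add the remainder to each arc leaving the origin. $\square$

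## 3 Necessary efficiency of paths

At a path $x^*$, the signs of all feasible directions are known in advance. Hence the decomposition by signs in [10] has only one case. The following lemma combines this with a midpoint argument familiar for one objective [13].

**Lemma 2.**

(a) *If (1) has a necessarily efficient point, then it has a necessarily efficient path.*

(b) *A path $x^*$ is necessarily efficient if and only if there is $\lambda>0$ such that*
$$\lambda^TC^c(x-x^*)\ \ge\ \lambda^TC^\Delta|x-x^*|\quad\text{for all paths }x.\tag{2}$$
*This can be tested in polynomial time.*

(c) *If (2) holds with $\lambda>0$, then every path minimizing $\lambda^TC^cx$ is necessarily efficient.*

*Proof.* (a) Write the point as a convex combination of paths with positive coefficients. Whenever the point minimizes a linear function over $\mathcal M$, so does each of these paths.

(b) Put $C^*:=C^c+C^\Delta\operatorname{diag}(2x^*-e)\in\boldsymbol C$. For all $x\in\mathcal M$ and $C\in\boldsymbol C$,
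$$C^*(x-x^*)=C^c(x-x^*)-C^\Delta|x-x^*|\le C(x-x^*).$$
So (2) holds for some $\lambda>0$ exactly when $x^*$ is efficient for $C^*$, which is one linear program. In that case $x^*$ minimizes $\lambda^TCx$ for every $C\in\boldsymbol C$.

(c) Let $x'$ be such a path. By (2), both $\lambda^TC^c(x'-x^*)$ and $\lambda^TC^\Delta|x'-x^*|$ vanish. Thus $\lambda^TCx'=\lambda^TCx^*$ for every $C\in\boldsymbol C$, and $x'$ is a minimizer too. $\square$

The next proof is Gusfield's doubling argument [9], applied to several weights. We claim no novelty for it. Put $\Lambda:=\{\lambda\in\mathbb R^s\mid\lambda\ge0,\ e^T\lambda=1\}$.

**Lemma 3.** *In time $n^{O(s\log n)}$ times a polynomial in the input length, one can compute a list of paths that contains a minimizer of $\lambda^TC^cx$ for every $\lambda\in\Lambda$.*

*Proof.* By a route we mean a possibly empty directed path between any two nodes. An *$i$-cell* is a polytope $Q\subseteq\Lambda$ of dimension $s-1$ together with a table. For each pair $u,v$ joined by a route with at most $2^i$ arcs, the table holds such a route $P_{uv}$ that is cheapest among them for all $\lambda\in Q$. The simplex $\Lambda$ is a $0$-cell.

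Consider an $i$-cell $Q$. For $\lambda\in Q$, a cheapest route from $u$ to $v$ with at most $2^{i+1}$ arcs occurs among the concatenations $P_{uw}P_{wv}$. For any two of these candidates with different cost vectors, take the hyperplane of weights on which they cost the same. Over all $u,v$ there are at most $(n+1)^4$ such hyperplanes. They cut $Q$ into at most $((n+1)^4+1)^{s-1}$ closed pieces of full dimension.

On each piece one candidate for each pair is cheapest throughout, so each piece is an $(i+1)$-cell. The pieces are found by inserting the hyperplanes one at a time and solving linear programs. The coefficients of these programs are differences of route costs, so they have polynomial length.

After $\lceil\log n\rceil$ rounds we have $n^{O(s\log n)}$ cells covering $\Lambda$. From each of them output the route joining the terminals. $\square$

**Theorem 1.** *In time $n^{O(s\log n)}$ times a polynomial in the input length, one can find a necessarily efficient point of (1) or conclude that none exists. The existence problem is in NP. For fixed $s$, it has certificates of $O(\log^2n)$ bits.*

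*Proof.* Test every path on the list of Lemma 3. By Lemma 2, one of them passes whenever a necessarily efficient point exists. A necessarily efficient path is a certificate for NP. For fixed $s$, the pieces of one cell can be listed in polynomial time. It then suffices to name one piece in each round, which takes $O(\log n)$ bits per round. $\square$

## 4 Paths on a parabola

Fix an integer $m\ge2$ and put
$$H:=m2^m,\quad R:=24\cdot3^mH,\quad W:=2\cdot3^m,\quad N:=3^m-1,$$
$$\rho_j:=R^{m-j},\qquad \kappa_j:=3^j\rho_j\qquad(j=1,\dots,m).$$

The index set $\{0,\dots,N\}$ is the *block of level $m$*. Each block of level $j\ge1$ splits into three consecutive thirds, which are blocks of level $j-1$. Every block has a *multiplier*. The top block has multiplier $0$. If a block of level $j$ has multiplier $\eta$, then its thirds have multipliers
$$\eta-\kappa_j,\qquad 2\kappa_j,\qquad-\kappa_j.$$
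Blocks of level $0$ are single indices $p$, and we denote their multipliers by $\eta_p$. Since $\kappa_{j+1}=3\kappa_j/R$, downward induction shows that the multiplier of a block of level $j$ satisfies
$$|\eta|\le\kappa_j/2\quad(1\le j\le m),\qquad|\eta|\le2\kappa_{j+1}\quad(0\le j<m).\tag{3}$$

A *step* is a pair $(p,p+1)$. In a block of level $j\ge 1$, the step from the first third to the second is the *ascent*, and the step from the second third to the last is the *descent*. Both are said to have level $j$. Every step is the ascent or the descent of exactly one block.

A *profile* is a vector of heights $h\in\{0,\dots,H\}^{N+1}$ with $h_0=h_N=0$. It gives each step $(p,p+1)$ a *digit* $r$ and a *cost*. For a block of level $j$ with multiplier $\eta$ they are

$$\begin{aligned}
&\text{ascent:}&&r=h_{p+1}-h_p,&&\text{cost }\ \kappa_j\rho_jr^2+2\eta\rho_jh_pr,\\
&\text{descent:}&&r=h_p-h_{p+1},&&\text{cost }\ \kappa_j\rho_jr^2.
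\end{aligned}\tag{4}$$

Let $Y(h)$ be the total cost of all steps, and put $X(h):=\sum_p\eta_ph_p$.

A profile is *regular* if, for each $j$, all steps of level $j$ have the same digit $d_j$. In that case $h_p$ is the sum of $d_j$ over those levels $j$ at which $p$ lies in a middle third. In particular,
$$h_{3^{j-1}}=d_j.\tag{5}$$
Hence $0\le d_j\le H<R$, and a regular profile is determined by the integer $\sigma(h):=\sum_j\rho_jd_j<R^m$. Every $d\in\{1,\dots,2^m\}^m$ is the digit vector of a regular profile.

**Lemma 4.** *Let $t\in\mathbb R$. If $h$ is regular, then*
$$Y(h)-2tX(h)+Wt^2=W(\sigma(h)-t)^2.$$
*If $h$ is not regular, then the left-hand side is at least $1$.*

*Proof.* Define the value of a block as the cost of all steps inside it, minus $2t\sum\eta_ph_p$ summed over its indices. Suppose that for each $i<j$ all steps of level $i$ have a common digit $d_i$, and put $u:=\sum_{i<j}\rho_id_i-t$. Consider a block of level $j$ with multiplier $\eta$, first height $a$, ascent digit $r$ and descent digit $r'$. We claim that its last height is $a+r-r'$ and that its value is
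$$2\eta a(u+\rho_jr)+3^j\big[(u+\rho_jr)^2+(u+\rho_jr')^2-2t^2\big].\tag{6}$$

We use induction on $j$. A third with multiplier $\eta'$ and first height $a'$ ends at height $a'$ and has value
$$2\eta'a'u+2\cdot3^{j-1}(u^2-t^2).$$
For $j=1$ this holds because $u=-t$. For $j>1$ it is the claim for level $j-1$ with both digits equal to $d_{j-1}$.

The three thirds therefore start at heights $a$, $a+r$ and $a+r-r'$. Since
$$(\eta-\kappa_j)a+2\kappa_j(a+r)-\kappa_j(a+r-r')=\eta a+\kappa_j(r+r'),$$
their values sum to $2u\eta a+2u\kappa_j(r+r')+2\cdot3^j(u^2-t^2)$. The ascent and the descent add $\kappa_j\rho_j(r^2+r'^2)+2\eta\rho_jar$. As $\kappa_j=3^j\rho_j$, the total is (6).

If $h$ is regular, apply (6) to the top block. This gives the first assertion.

Otherwise let $j$ be the lowest level at which two digits differ. Let $z$ be the maximum of $|u+\rho_jr|$ over all digits $r$ of level $j$. Then $z\ge\rho_j/2$. If $j=m$, then $\eta=0$, and (6) gives
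$$Y-2tX+Wt^2\ge3^mz^2\ge 9/4.$$

Let $j<m$, so that $\rho_{j+1}\le2z/R$. Sum (6) over the $3^{m-j}$ blocks of level $j$ and add the costs of the steps of higher levels. The result is $Y-2tX$, and its terms are estimated as follows.

- The terms $-2\cdot3^jt^2$ sum to $-Wt^2$.
- The other squares contribute at least $3^jz^2\ge3z^2$.
- By (3), the terms $2\eta a(u+\rho_jr)$ contribute at least
$$-3^{m-j}\cdot4\kappa_{j+1}Hz=-12\cdot3^mH\rho_{j+1}z\ge-z^2.$$
- Descents have nonnegative cost. By (3), each of the $3^{m-i}$ ascents of level $i>j$ costs at least $-\kappa_i\rho_iH^2$. So the higher levels contribute at least
$$-3^mH^2\sum_{i>j}\rho_i^2\ge-2\cdot3^mH^2\rho_{j+1}^2\ge-z^2.$$

Altogether $Y-2tX+Wt^2\ge z^2\ge(R/2)^2\ge1$. $\square$

**Example 1.** Let $m=2$, so that $W=18$. A regular profile has the form
$$h=(0,\ d_1,\ 0,\ \ d_2,\ d_2+d_1,\ d_2,\ \ 0,\ d_1,\ 0),$$
and the multipliers $\eta_p$ are
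$$(-9-3R,\ 6R,\ -3R,\ \ 18-3R,\ 6R,\ -3R,\ \ -9-3R,\ 6R,\ -3R).$$
Thus $X=18(Rd_1+d_2)$. The six steps of level 1 cost $18R^2d_1^2+36Rd_1d_2$, and the two steps of level 2 cost $18d_2^2$. Hence $Y=18(Rd_1+d_2)^2$.

We now realize profiles as paths. Below, each arc carries a vector in $\mathbb Z^{s-1}$ and an integer. Their sums along a path $P$ are denoted by $X(P)$ and $Y(P)$. The grids in the proof are an instance of the known representation of Monge matrices by planar distances; cf. [4].

**Lemma 5.** *For $m,s\ge2$ one can construct in time $s^{O(1)}2^{O(m)}$ a planar network $K$ with arc data of absolute value $2^{O(m^2)}$, in which every path spells an assignment to $(s-1)m^2$ Boolean variables. For $t\in\mathbb R^{s-1}$ put*
$$E(P,t):=Y(P)-2t^TX(P)+W\|t\|^2.$$
*The network has the following properties.*

(a) *Always $E(P,t)\ge0$. If $E(P,t)=0$, then $E(P',t)\ge1$ for every path $P'\ne P$.*

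(b) *Every assignment is spelled by a path $P$ such that $E(P,t)=0$ for some $t$ with $0<t<R^me$.*

(c) *For each literal $\ell$, the paths whose assignments satisfy $\ell$ are exactly the paths of a subnetwork $K_\ell$.*

*Proof.* First let $s=2$. Take nodes $[p,a]$ for $0<p<N$ and $0\le a\le H$, together with the origin $[0,0]$ and the destination $[N,0]$.

Consider a step $(p,p+1)$, and let $M(a,b)$ be its cost (4) when $h_p=a$ and $h_{p+1}=b$. Insert a new grid of nodes $(i,j)$, $0\le i,j\le H$, with the following arcs, wherever both ends exist.

| Arc | $X$ | $Y$ |
|---|---|---|
| $[p,a]\to(a,0)$ | $\eta_pa$ | $M(a,0)$ |
| $(i,j)\to(i,j+1)$ | $0$ | $M(i,j+1)-M(i,j)$ |
| $(i,j)\to(i-1,j)$ | $0$ | $0$ |
| $(0,b)\to[p+1,b]$ | $0$ | $0$ |

Along the boundary of the grid we meet the entries $H,\dots,0$ and then the exits $0,\dots,H$. So the grid can be drawn in a vertical strip with the entries on the left and the exits on the right, in the same order. Placing the strips side by side shows that the network is planar.

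A path $P$ visits one node $[p,h_p]$ for each $p$, and so defines a profile $h$. Clearly $X(P)=X(h)$. Call $P$ *straight* if in each grid it makes all moves in $j$ before any move in $i$. Each profile has exactly one straight path, and this path satisfies $Y(P)=Y(h)$.

Each $M(a,b)$ is a quadratic polynomial. By (3) and (4), its coefficient of $ab$ is at most $-1$. Hence $M(i,j+1)-M(i,j)$ grows by at least $1$ when $i$ decreases by $1$. It follows that $Y(P)\ge Y(h)+1$ if $P$ is not straight.

By Lemma 4, a straight path with a regular profile has $E(P,t)=W(\sigma(h)-t)^2$, and all other paths have $E(P,t)\ge1$. Distinct regular profiles have distinct integers $\sigma(h)$, which proves (a).

The assignment spelled by $P$ consists of the $m$ lowest bits of each of the heights $h_1,h_3,h_9,\dots,h_{3^{m-1}}$. By (5), the digit vectors $d\in\{1,\dots,2^m\}^m$ produce all assignments. Taking $t=\sigma(h)$ proves (b). For (c), delete from the relevant layer those nodes $[3^{j-1},a]$ on which the literal is false.

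For general $s$, connect $s-1$ copies in series. The $i$-th copy has its own variables and uses the $i$-th coordinate of $X$. Then $E$ is the sum of the corresponding quantities of the copies, and (a)–(c) follow. $\square$

In particular, for $s=2$ the network has $n=2^{O(m)}$ arcs and at least $2^{m^2}=n^{\Omega(\log n)}$ paths on the parabola $WY=X^2$. When several copies of $K$ are traversed, a common $t$ forces the same choice in all of them. This allows a formula to read each variable many times.

**Theorem 2.** *Let $\varphi$ be a Boolean formula over $\wedge,\vee,\neg$ with $k\ge 1$ variables and length $L$. Let $s\ge2$ and $q:=\lceil k/(s-1)\rceil$. In time $2^{O(\sqrt q)}(sL)^{O(1)}$ one can construct a planar network $G_\varphi$ with integer arc data $X,Y$, and an integer $V>0$, such that*
$$V\,Y(P)\ge\|X(P)\|^2\quad\text{for all paths }P,$$
*and equality holds for some path if and only if $\varphi$ is satisfiable. All the numbers have absolute value $2^{O(q)}L^{O(1)}$.*

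*Proof.* By Spira's theorem [21], an equivalent formula of depth $O(\log L)$ with binary gates can be computed in polynomial time. For each of its subformulas $\psi$ we define formulas $\psi^+$ and $\psi^-$, equivalent to $\psi$ and $\neg\psi$. For a variable they are its two literals, and negation swaps them. Further,
$$\begin{aligned}
(\alpha\wedge\beta)^+&=\alpha^+\wedge\beta^+,&(\alpha\wedge\beta)^-&=\alpha^-\vee(\alpha^+\wedge\beta^-),\\
(\alpha\vee\beta)^+&=\alpha^+\vee(\alpha^-\wedge\beta^+),&(\alpha\vee\beta)^-&=\alpha^-\wedge\beta^-.
\end{aligned}$$
This at most doubles the depth. We may therefore assume that $\varphi$ is a binary tree of depth $D=O(\log L)$ with literals at the leaves, and that the two children of a disjunction are never both true.

A *term* is the set of leaves reached from the root by following both children of each conjunction and one child of each disjunction. An assignment satisfies $\varphi$ if and only if it satisfies all leaves of some term. That term is then unique.

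Give the root the weight $\nu:=2^D$. The children of a disjunction inherit its weight, and the children of a conjunction get half of it each. Each leaf $\ell$ receives a positive integer weight $\omega_\ell$, and the weights in any term sum to $\nu$.

Apply Lemma 5 with $m:=\max\{2,\lceil\sqrt q\rceil\}$, so that $(s-1)m^2\ge k$. Replace each leaf $\ell$ by a copy of $K_\ell$ with all data multiplied by $\omega_\ell$. Compose the networks in series at conjunctions and in parallel at disjunctions. The result is $G_\varphi$.

A path $P$ of $G_\varphi$ consists of a term and, for each leaf $\ell$ of the term, a path $P_\ell$ of $K$ whose assignment satisfies $\ell$. With $V:=\nu W$ we have
$$Y(P)-2t^TX(P)+V\|t\|^2=\sum_\ell\omega_\ell E(P_\ell,t).\tag{7}$$
The minimum of the left-hand side over $t$ is $Y(P)-\|X(P)\|^2/V$. By Lemma 5(a) it is nonnegative. If it is zero, then all $P_\ell$ are the same path, and the assignment of that path satisfies $\varphi$. Conversely, a satisfying assignment, its term, and the path and vector from Lemma 5(b) make (7) vanish. $\square$

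## 5 Complexity

A path can be efficient without touching the parabola, so Theorem 2 does not yet apply to the existence problem. We add two parts to the network. A *guard* excludes weights at which two best paths of $K$ are nearly tied. Two identical *decoys* take over whenever the best path of $K$ falsifies the formula.

**Theorem 3.** *Let $\varphi$, $L$, $s$ and $q$ be as in Theorem 2. In time $2^{O(\sqrt q)}(sL)^{O(1)}$ one can construct a planar network and a matrix $C^c$ with $s$ rows and positive integer entries bounded by $2^{O(q)}(sL)^{O(1)}$, with the following property. For every $C^\Delta$ with entries in $[0,1]$ and last row $e^T$, problem (1) has a necessarily efficient point if and only if $\varphi$ is satisfiable.*

Thus all coefficients may have radius one, or all objectives but one may be exact.

*Proof.* Take $K$, $G_\varphi$ and $\nu$ from the proof of Theorem 2. The guard is a copy of $K$. It is followed in series by the parallel composition of $G_\varphi$ and two decoys. Each decoy is a copy of $K$ followed by one extra arc. The whole network is planar. Let $n$ be its number of arcs, and put
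$$B:=snR^m.$$

An arc with data $(X,Y)$ gets the midpoint cost vector $f\cdot(-2X,Y)\in\mathbb Z^s$. Here $f=B$ in the guard, $f=B^2$ in $G_\varphi$, and $f=\nu B^2$ in the decoys. The extra arc of each decoy costs $(0,\dots,0,B)$. Lemma 1 makes all entries positive without affecting (2), so we argue with the costs before this shift.

A positive weight vector can be scaled to the form $\lambda=(t,1)$ with $t>0$. Define the *score* of a path $x$ as
$$\lambda^TC^cx+(B+\nu B^2)W\|t\|^2.$$
Differences of scores are differences of weighted midpoint costs. If $x$ follows $P_0$ in the guard, then by (7) its score is

$$\begin{aligned}
&B\,E(P_0,t)+B^2\textstyle\sum_\ell\omega_\ell E(P_\ell,t)&&\text{if $x$ uses }G_\varphi,\\
&B\,E(P_0,t)+\nu B^2E(P,t)+B&&\text{if $x$ follows $P$ in a decoy.}
\end{aligned}\tag{8}$$

Suppose that $\varphi$ is satisfiable. Choose $P^*$ and $t$ for a satisfying assignment by Lemma 5(b). Let $x^*$ follow $P^*$ in the guard and in every leaf of the unique satisfied term. Its score is $0$.

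Any other path uses a decoy, or follows a path different from $P^*$ in the guard or in some leaf. Indeed, every other term has a leaf that the assignment of $P^*$ falsifies. By Lemma 5(a) and (8), every other path $x$ has score at least $B$. On the other hand,
$$\lambda^TC^\Delta|x-x^*|\le n\,e^T\lambda\le B.$$
So (2) holds, and $x^*$ is necessarily efficient.

Conversely, suppose that a necessarily efficient point exists. By Lemma 2, some path $x^*$ satisfies (2) with $\lambda=(t,1)$. Since the last row of $C^\Delta$ is $e^T$,
$$\text{the score of every other path exceeds that of $x^*$ by at least }1.\tag{9}$$
In particular $x^*$ uses no decoy, because the same path through the other decoy has the same score.

Let $P^*$ be the part of $x^*$ in the guard. Changing only this part and using (9), we get
$$E(P,t)\ge E(P^*,t)+1/B\quad\text{for all paths $P\ne P^*$ of }K.$$
If $x^*$ followed some $P_\ell\ne P^*$ in a leaf, its score would be at least
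$$B\,E(P^*,t)+\nu B^2E(P^*,t)+B.$$
This is the score of the path that follows $P^*$ in the guard and in a decoy, contrary to (9). Hence $P_\ell=P^*$ in all leaves of the term used by $x^*$. The assignment of $P^*$ therefore satisfies $\varphi$. $\square$

Together with Theorem 1, this gives the main result.

**Theorem 4.** *Consider the existence problem for (1). The following statements hold in general, and also for planar networks with positive integer midpoints and all radii equal to one.*

(a) *For every fixed $s\ge2$, satisfiability of formulas of length $L$ with $O(\log^2L)$ variables reduces to the problem in polynomial time.*

(b) *Assume SH and fix $s\ge2$. Then for no $\varepsilon\in(0,1)$ can the problem be solved in time $n^{O((\log n)^{1-\varepsilon})}$ times a polynomial in the input length. The problem belongs to NP, but it is neither in P nor NP-hard.*

(c) *If $s$ is part of the input, the problem is strongly NP-complete.*

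*Proof.* (a) In Theorem 3 we have $2^{O(\sqrt q)}=L^{O(1)}$.

(b) After repeated clauses are removed, a 3-SAT instance with $k$ variables has length $O(k^3)$. Theorem 3 turns it into an instance of input length $2^{O(\sqrt k)}$. An algorithm with the stated running time would thus decide 3-SAT in time $2^{O(k^{1-\varepsilon/2})}$, contrary to SH.

If the problem were NP-hard, even under polynomial Turing reductions, Theorem 1 would decide 3-SAT in time $2^{O(\log^2k)}$. This again contradicts SH.

(c) Take $s=k+1$, so that $q=1$. The reduction then runs in polynomial time and produces polynomially bounded integers. Membership in NP is part of Theorem 1. $\square$

**Remark 1.** The dependence on $s$ in Theorem 1 is matched as well. Let $L\le k^c$ for a constant $c$, and let $2\le s\le k/\log^2k$. The instances of Theorem 3 then satisfy $s\log^2n=O(k)$. So an algorithm running in time $n^{o(s\log n)}$ times a polynomial, anywhere in this range, would decide satisfiability of such formulas in time $2^{o(k)}$.

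**Remark 2.** Part (a) needs no hypothesis. It implies hardness for the class LOGNP of Papadimitriou & Yannakakis [20], for which deciding the VC dimension of a set system is complete. Indeed, in a system of size $S$ a shattered set has at most $\log S$ elements. It can be named by $O(\log^2S)$ bits and checked by a formula of polynomial length.

Theorem 2 also applies to nonlinear path problems without intervals. Let $a$ and $b$ be positive integer arc weights, and let $a(P)$ and $b(P)$ be their sums along $P$.

**Theorem 5.** *Consider the problems of deciding, for a given integer $\theta$, whether some path satisfies*
$$\text{(i)}\ \ a(P)+\sqrt{b(P)}\le\theta,\qquad\qquad\text{(ii)}\ \ a(P)\,b(P)\le\theta.$$
*Both are in NP and can be solved in time $n^{O(\log n)}$ times a polynomial in the input length. Under SH, neither is NP-hard, and for no $\varepsilon\in(0,1)$ can either be solved in time $n^{O((\log n)^{1-\varepsilon})}$ times a polynomial, even on planar networks.*

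For independent Gaussian arc lengths with means $a$ and variances $b$, condition (i) says that the path meets the deadline $\theta$ with probability at least $\Phi(1)$, where $\Phi$ is the standard normal distribution function. The upper bound is known [17].

*Proof.* A path is a certificate. Both functions are increasing and quasi-concave on the positive quadrant. Their minima are therefore attained at vertices of $\operatorname{conv}\{(a(P),b(P))\}+\mathbb R^2_+$. Each such vertex is the cost vector of a path on the list of Lemma 3. This gives the upper bound.

For the lower bound, take $G_\varphi$ and $V$ from Theorem 2 with $s=2$. For each path, $VY-X^2$ is a nonnegative integer. It vanishes for some path exactly when $\varphi$ is satisfiable. Let the integer $A\ge1$ bound the absolute values of $X$ and $VY$ on single arcs, and put $T:=4nA$. Then $|X|<T$ and $|VY|<T$ on every path. Also,
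$$T\ge n(A+1),\qquad T^2\ge n\big((2T+1)A+1\big).$$
So by Lemma 1, each of the four functions below is a sum of positive integer arc weights.

For (i), put
$$a:=T-X,\qquad b:=T^2+2TX+VY=(T+X)^2+(VY-X^2).$$
Then $a+\sqrt b\le2T$ if and only if $VY=X^2$.

For (ii), put $a:=2T^2+VY+2TX$ and $b:=2T^2+VY-2TX$. Then
$$ab=4T^4+4T^2(VY-X^2)+(VY)^2,$$
so $ab\le4T^4+T^2$ if and only if $VY=X^2$.

Both reductions take time $2^{O(\sqrt k)}L^{O(1)}$. The assertions under SH now follow as in Theorem 4(b). $\square$

Two questions remain open. For fixed $s\ge2$, the existence problem has certificates of $O(\log^2n)$ bits, and it is hard for problems whose certificates of this length are checked by formulas. Is it complete for a natural class between these two? Next, the proof of Lemma 2 applies to the assignment polytope as well. Is the existence problem with two objectives NP-hard on that polytope?

## 6 Conclusion

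On path polytopes, necessary efficiency of a vertex can be tested in polynomial time, and a necessarily efficient solution can be found, if one exists, in time $n^{O(s\log n)}$ times a polynomial. Under the Satisfiability Hypothesis, the existence problem is NP-intermediate for every fixed $s\ge2$, even on planar networks with intervals of equal width. Under this hypothesis, therefore, no improvement of the test can make the search polynomial. The same construction gives conditional superpolynomial lower bounds for the mean–standard deviation and minimum product path problems.

## References

[1] F. Barth, S. Funke, and C. Proissl. An upper bound on the number of extreme shortest paths in arbitrary dimensions. In *Proc. 30th European Symposium on Algorithms*, 2022.

[2] G. R. Bitran. Linear multiple objective problems with interval coefficients. *Manage. Sci.*, 26:694–706, 1980.

[3] P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.

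[4] H.-C. Chang and T. Ophelders. Planar emulators for Monge matrices. In *Proc. 32nd Canadian Conference on Computational Geometry*, 2020.

[5] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Trans. Algorithms*, 15(1), 2018.

[6] M. Ehrgott. *Multicriteria optimization. 2nd ed.* Springer, Berlin, 2005.

[7] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. In *Proc. 60th IEEE Symposium on Foundations of Computer Science*, 2019.

[8] V. Goyal, L. Genc-Kaya, and R. Ravi. An FPTAS for minimizing the product of two non-negative linear cost functions. *Math. Program.*, 126:401–405, 2011.

[9] D. Gusfield. *Sensitivity analysis for combinatorial optimization.* PhD thesis, University of California, Berkeley, 1980.

[10] M. Hladík. On necessary efficient solutions in interval multiobjective linear programming. KAM-DIMATIA Series 950, Charles University, Prague, 2009.

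[11] M. Hladík. Complexity of necessary efficiency in interval linear programming and multiobjective linear programming. *Optim. Lett.*, 6(5):893–899, 2012.

[12] M. Inuiguchi and M. Sakawa. Possible and necessary efficiency in possibilistic multiobjective linear programming problems and possible efficiency test. *Fuzzy Sets Syst.*, 78(2):231–241, 1996.

[13] A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inf. Process. Lett.*, 97(5):177–180, 2006.

[14] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[15] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.*, 63(2):253–267, 2001.

[16] E. Nikolova. Approximation algorithms for reliable stochastic combinatorial optimization. In *Proc. APPROX/RANDOM*, 2010.

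[17] E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *Proc. 14th European Symposium on Algorithms*, pages 552–563, 2006.

[18] C. Oliveira and C. H. Antunes. Multiple objective linear programming models with interval coefficients – an illustrated overview. *Eur. J. Oper. Res.*, 181(3):1434–1463, 2007.

[19] OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math, October 2026.

[20] C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *J. Comput. Syst. Sci.*, 53(2):161–170, 1996.

[21] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. In *Proc. 4th Hawaii International Conference on System Sciences*, pages 525–527, 1971.

[22] R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Math. Syst. Theory*, 23:209–225, 1990.
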